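# Simultaneous ensemble Hit-and-Run: mixing and second-order bias from a warm start

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ensemble hit-and-run moves each of $N$ walkers along a chord parallel to the difference of two others. When all walkers move at once, the product of uniform distributions need not be invariant, and we ask what the algorithm then samples. We consider an arbitrary convex body in $\mathbb R^n$, independent warm starts, and bounded Lipschitz observables. Ensemble averages reach accuracy $N^{-1/2}$ within $O(n^2\log N)$ iterations. After a polynomial burn-in, the bias of a walker equals an explicit term of order $N^{-2}$ plus an error of order $N^{-3}$. These error bounds carry a geometry-independent factor, polynomial in $n$ and in the logarithms of $N$, the run length and the Lipschitz constant. The $N^{-2}$ term is nonzero on balls of large dimension, so the algorithm is not exact and the order is sharp.

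## 1 Introduction

Random walks sample a convex body efficiently once the body has been rounded. The paper [1] proposes to let an ensemble do the rounding: each walker performs hit-and-run in the direction of the difference of two other walkers. Its Algorithm 1 computes all positions at time $t+1$ from the positions at time $t$. Its analysis concerns a surrogate, whose directions come from fresh uniform points, and suggests an $O(n^4)$ mixing time subject to a convexity conjecture.

The surrogate preserves the uniform distribution. For the algorithm itself this is unclear, since two walkers can steer each other in the same iteration. Which distribution does the algorithm actually sample?

**Hit-and-run and rounding** Lovász [2] proved polynomial mixing of hit-and-run in rounded bodies. Nearly quadratic warm-start bounds for isotropic bodies were obtained in [3, 4]. Kook and Vempala [5] bounded the spectral gap through the Poincaré constant. Together with the proof of the KLS conjecture [6], their bound is $\Omega(n^{-2})$ in isotropic position. These results concern one walker with a fixed direction law.

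**Ensemble samplers and simultaneous updates** The samplers of [7, 8] are exact when walkers move one at a time. Foreman-Mackey et al. [9] warn that moving all walkers together violates detailed balance, and they alternate between two halves of the ensemble instead. Sprungk, Weissmann and Zech [10] give two-particle examples in which simultaneous Metropolis updates have a small bias. We know of no earlier result that identifies the order of such a bias in $N$.

**Mean-field estimates** Clarté, Diez and Feydy [11] prove propagation of chaos for simultaneously updated samplers. Their bound grows exponentially with time, and its rate in $N$ deteriorates with the dimension. For smooth mean-field systems the weak error is in general of order $1/N$ [12]. Exponential growth in time is prohibitive here, because the known mixing bounds are of order $n^2$.

**Contribution** We analyze Algorithm 1 of [1] as written, from independent $M$-warm starts with $M$ fixed. Let $|f|\le1$ be $\Lambda$-Lipschitz in the covariance metric of the body $K$, with $\Lambda\ge1$, and put $L=n\log(NT\Lambda)$. There is an absolute constant $p$ such that the following hold.

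- With high probability, the ensemble average of $f$ at time $T$ has error $O(e^{-cT/n^2}+L^p/\sqrt N)$ (Theorem 1).
- For $T\ge CL^p$, the bias of a walker is $\beta_K(f)/N^2+O(L^p/N^3)$, where $\beta_K$ is an explicit signed measure (Theorem 2).
- On the unit ball, $\beta_K(|x|^2)\to-1$ as $n\to\infty$ (Theorem 3).

Thus polynomially many walkers suffice on every body, and the usual $1/N$ term is absent. The exponent $p$ is large and we do not optimize it. The bounds remain informative for run lengths exponential in a power of $N$, but they make no claim about $T\to\infty$ at fixed $N$, or about total variation.

## 2 Preliminary

Let $K\subset\mathbb R^n$, $n\ge2$, be a convex body with uniform distribution $\pi$. For $v\ne0$, the kernel $P_v$ resamples a point uniformly on its chord parallel to $v$. Set $P_0=I$. Each $P_v=P_{-v}$ is an orthogonal projection in $L^2(\pi)$. For a probability measure $\mu$ on $K$, define
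$$Q_\mu=\iint P_{y-z}\,\mu(dy)\mu(dz),\qquad P=Q_\pi .$$
So $P$ is the surrogate of [1]. We write $\mu f=\int f\,d\mu$ and $\|\mu\|_1=\sup_{|f|\le1}\mu f$.

**Algorithm 1** (from [1], with $N\ge3$ walkers)

> Draw $X_0^1,\dots,X_0^N$ independently from $\nu$.
>
> For $t=0,\dots,T-1$, and independently for each $i$: choose two distinct *helpers* $j,k\ne i$ uniformly, and draw $X^i_{t+1}\sim P_{X_t^j-X_t^k}(X^i_t,\cdot)$.

**Standing assumptions.** The start satisfies $\nu\le M\pi$, and $T\ge1$. The observable $f:K\to[-1,1]$ is $\Lambda$-Lipschitz for the norm $|\mathrm{Cov}(\pi)^{-1/2}x|$, where $\Lambda\ge1$. We put $L=n\log(NT\Lambda)$. Constants $c,C$ depend only on $M$, and exponents $p$ are absolute. Both may change from line to line.

By affine invariance we take $K$ isotropic. Then $B\subseteq K\subseteq(n+1)B$, where $B$ is the unit ball [13]. Put $D=2(n+1)$ and $\varphi(x)=\mathrm{dist}(x,\partial K)$. The function $\varphi$ is concave on $K$ and is at least $s$ on $(1-s)K$. Hence
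$$\pi(\varphi<s)\le ns,\qquad \pi(\varphi^{-1/2})\le2\sqrt n .$$

We use two results from the literature.

**Fact A** ([6, Theorem 1.1]). Every isotropic log-concave measure satisfies $\mathrm{Var}\,g\le C\,\mathbb E|\nabla g|^2$ with an absolute constant.

**Fact B** ([5, Lemma 1.3, Theorem 1.4 and Corollary 3.2], with Fact A). For isotropic $K$, every $g\in L^2(\pi)$ with $\pi g=0$ equals $\mathrm{div}\,u$ for some $u\in H^1_0(K;\mathbb R^n)$ with $\|\nabla u\|_2^2\le Cn^2\|g\|_2^2$.

We write $a\preceq b$ for $a\le CL^pb$. A function $F(x_1,\dots,x_k;w)$ of points of $K$ and a parameter $w$ in a subset of $[-D,D]^q$ is *tame* if $q$, $\|F\|_\infty$ and $\log(2+\mathrm{Lip}\,F)$ are all $\preceq1$. Constants in estimates for tame functions depend only on $M$, $k$ and the constants in these three bounds. We assume $N\ge CL^p$ with $C,p$ large, since otherwise the error bounds in Theorems 1 and 2 hold trivially after enlarging their constants.

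## 3 A Road Map

A walker has up to $3^t$ ancestors $t$ iterations back, so tracing its genealogy over a mixing time would require exponentially many walkers. We instead write the error of the empirical measure as a sum of sampling noises, each transported by the later kernels. This decomposition is standard for particle systems [14].

The later kernels depend on the noise they transport. However, their product is a mixture of products $P_{v_1}\cdots P_{v_\tau}$, and these form a family with only $n\tau$ parameters. We bound the noise uniformly over this family, which removes the dependence at polynomial cost. Section 4 carries this out, and also shows that the ensemble stays nondegenerate and away from the boundary.

Section 5 improves the estimate by a cancellation. A uniform walker that helps nobody stays uniform, whatever its direction. The first source of error is therefore a pair of walkers that help each other, which has probability about $4/N^2$.

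## 4 Mixing of the Ensemble

We begin with four lemmas about a single walker.

**Lemma 1.** *For $0<\alpha\le1/2$ and every $v$, we have $P_v\varphi^{-\alpha}\le e^{3\alpha}\varphi^{-\alpha}$. Consequently, a walk from $x$ with arbitrary adapted directions and pauses enters $\{\varphi\le\kappa\}$ within $t$ steps with probability at most $e^{3t/2}(\kappa/\varphi(x))^{1/2}$.*

*Proof.* By concavity, the point at relative position $U$ on a chord through $x$ has $\varphi\ge\min(U,1-U)\varphi(x)$. For uniform $U$,
$$\mathbb E\min(U,1-U)^{-\alpha}=2^\alpha/(1-\alpha)\le e^{3\alpha}.$$
The second claim is the maximal inequality for the supermartingale $e^{-3t/2}\varphi(X_t)^{-1/2}$. ∎

Call $\mu$ *regular* if the difference $Z$ of two independent samples from $\mu$ satisfies
$$\mathbb EZZ^\top\ge aI,\qquad \mathrm{Var}\langle Z,AZ\rangle\le b\|A\|_F^2\quad\text{for all matrices }A .$$
The constants $a,b>0$ depend only on $M$ and are fixed by the next lemma.

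**Lemma 2.** *The constants $a,b$ can be chosen so that $\mu$ is regular whenever its moments of degree at most four are within $cn^{-p}$ of those of a probability measure $\nu'\le M\pi$. For regular $\mu$ and $\pi g=0$, we have $\|Q_\mu g\|_2\le(1-c/n^2)\|g\|_2$.*

*Proof.* One-dimensional marginals of $\pi$ have density at most $1$, so those of $\nu'$ have variance at least $1/(12M^2)$. Variances under $\nu'\otimes\nu'$ are at most $M^2$ times those under $\pi\otimes\pi$, so Fact A gives the second condition for $\nu'$. Both conditions involve only moments of degree at most four. With adjusted constants they survive the stated perturbation.

The contraction follows from the dual argument of [5]. Take $u$ from Fact B, put $\Sigma=\mathbb EZZ^\top$, and let
$$g_z=\partial_z\langle u,\Sigma^{-1}z\rangle=\langle z,\Sigma^{-1}(\nabla u)z\rangle .$$
Since $u$ vanishes on the boundary, $P_zg_z=0$. Also $\mathbb Eg_Z=g$, and
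$$\mathbb E\|g_Z\|_2^2\le\|g\|_2^2+ba^{-2}\|\nabla u\|_2^2\le Cn^2\|g\|_2^2 .$$
Thus $\|g\|_2^2=\mathbb E\langle g-P_Zg,g_Z\rangle\le Cn\|g\|_2\langle g,(I-Q_\mu)g\rangle^{1/2}$. As $Q_\mu$ is positive semidefinite, the claim follows. ∎

**Lemma 3.** *For $j\ge1$ let $\tau(j)=\lceil Cn^2(n+j)^2\rceil$. If $\varphi(x)\ge e^{-j}$, $t\ge\tau(j)$, and $\mu_1,\dots,\mu_t$ are regular, then $\|\delta_xQ_{\mu_1}\cdots Q_{\mu_t}-\pi\|_1\le e^{-j}$.*

*Proof.* The directions of this walk are independent. By regularity and the Paley–Zygmund inequality, each has distance at least $\sqrt{a/2}$ from any given proper subspace with probability at least $c$. Let $m=\lceil C(n+j)\rceil$. Outside an event of probability $e^{-j}/8$, greedy selection finds $n$ of the first $m$ directions whose unit vectors have determinant at least $(c/n)^n$ in absolute value. By Lemma 1, outside another event of probability $e^{-j}/8$, the first $m$ chords have length at least $e^{-Cm}$.

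Condition on the directions. Off these two events, the signed step lengths lie in $[-D,D]$ and have joint density at most $e^{Cm^2}$. Change variables in the $n$ selected steps and integrate out the others. The law at time $m$ is then a measure of mass at most $e^{-j}/4$ plus a measure with $\pi$-density at most $e^{Cm^2}$. Apply Lemma 2 to the latter for $Cn^2m^2$ further steps. ∎

The surrogate moves away from the boundary within a time that does not depend on how close it starts.

**Lemma 4.** *Let $t_1=\lceil Cn^5\rceil$ with $C$ large. If $0<\varphi(x)\le e^{-t_1}$, then $P^{t_1}(x,\{\varphi\le25\varphi(x)\})\le t_1^{-3}$.*

*Proof.* The difference of two uniform points has density at most $1/|K|$, so its direction has density $f_H\le D^n/(n|K|)$. Let $\ell\ge|x-z|$ be the length of the chord through $x$ and $z$. The $\pi$-density of $P$ is symmetric and satisfies
$$\mathsf p(x,z)=\frac{2|K|f_H}{\ell\,|x-z|^{n-1}}\le\Big(\frac D{|x-z|}\Big)^n .$$
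We split paths at a long jump, as is done for jump processes [15]. A $t$-step path from $x$ to $z$ has a step of length at least $|x-z|/t$. Bounding the density of that step and integrating the others gives
$$\mathsf p_t(x,z)\le t\,(tD/|x-z|)^n .$$

Put $s=\varphi(x)$. The convex set $K\cap B(x,r)$ has surface area at most $nr^{n-1}|B|$, so
$$\pi(\{\varphi\le25s\}\cap B(x,r))\le25nsr^{n-1}.$$
Summing over dyadic shells, for any $R>0$,
$$P^t(x,\{\varphi\le25s\}\setminus B(x,Rs))\le25nt(2tD)^n/R .$$
The first step is shorter than $\eta s$ with probability at most $\eta$, and the rest of its law has density at most $(D/\eta s)^n$. Since $\pi(B(x,Rs))\le(Rs)^n$, Lemma 2 gives
$$P^t(x,B(x,Rs))\le\eta+(Rs)^n+(1-c/n^2)^{t-1}(DR/\eta)^{n/2}.$$
Take $t=t_1$, $\eta=t^{-3}/4$ and $R=25nt(2tD)^n/\eta$. Then $\log R=O(n\log t)$, and each of the four terms is at most $\eta$. ∎

**A Lipschitz version of the algorithm.** Choose, in this order and with large constants,
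$$t_0=\lceil Cn^2\log N\rceil,\quad H=\lceil Ct_1(t_0+\log NT)\rceil,\quad\tau=\tau(H),\quad\rho=e^{-10\tau}.$$
Then $t_0,t_1\le H\le\tau\preceq1$. Let $m(x,v)$ be the maximum of $\varphi$ on the chord through $x$ parallel to $v$. With $\theta(s)=\min(1,(2s-1)_+)$, put
$$\chi(x,v)=\theta(m(x,v)/\rho)\,\theta(|v|/\rho),\qquad\tilde P_v=\chi P_v+(1-\chi)I,\qquad\tilde P_0=I .$$
Since $\chi$ is constant along each chord, $\tilde P_v$ preserves $\pi$. It agrees with $P_v$ when $\varphi(x)\ge\rho$ and $|v|\ge\rho$. A tilde on any other kernel means that it is built from $\tilde P_v$.

**Lemma 5.** *Passing from $F(x;w)$ to $(x,v,w)\mapsto\tilde P_vF(\cdot\,;w)(x)$ does not increase the supremum norm, and multiplies $\max(\|F\|_\infty,\mathrm{Lip}\,F)$ by at most $(n/\rho)^C$. In particular, $O(\tau)$ such operations preserve tameness.*

*Proof.* Consider unit directions $h,h'$ and put $\Delta=|x-x'|+D|h-h'|$. The points $x+th$ and $x'+th'$ are within $\Delta$ of each other for $|t|\le D$, so $m$ changes by at most $\Delta$.

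Suppose both chords have $m\ge\rho/4\ge\Delta$. Move from an endpoint of one chord a fraction $4\Delta/\rho$ of the way to its maximizer of $\varphi$. There $\varphi\ge\Delta$, so the point with the same parameter on the other line lies in $K$. Hence the endpoint parameters of the two chords differ by at most $4D\Delta/\rho$.

This bounds the local Lipschitz constant of $P_vF$ on the support of $\chi$. Now apply the product rule to $F+\chi(P_vF-F)$. ∎

Until Theorem 1, the walkers use the kernels $\tilde P_v$. Let $\mathcal F_t$ be their history and $\mu_t$ their empirical measure. Call time $t$ *good* if

- $\mu_t$ is regular,
- every walker has $\varphi\ge e^{-H}$, and
- any two walkers are at distance at least $\rho$.

Let $\sigma$ be the first time that is not good. Under the natural coupling, this process agrees with Algorithm 1 up to time $\sigma$.

Consider a walk of at most $\tau$ steps from a point with $\varphi\ge e^{-H}$, using kernels $Q_\mu$ in which each $\mu$ is either $\pi$ or a fixed good ensemble. A nonzero direction shorter than $\rho$ has probability at most $\rho$ per step. By Lemma 1,
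$$\text{adding tildes changes the law of this walk by at most }e^{-\tau}\text{ in }\|\cdot\|_1. \tag{1}$$

Define the noises $\xi_0=\mu_0-\nu$ and $\xi_t=\mu_t-\mathbb E[\mu_t\mid\mathcal F_{t-1}]$.

**Lemma 6.** *Let $k\le15$ and let $F$ be tame. With probability at least $1-(NT)^{-20}$, for all $s_1,\dots,s_k\le T$,*
$$\sup_w|(\xi_{s_1}\otimes\cdots\otimes\xi_{s_k})F(\cdot\,;w)|\preceq N^{-k/2}.$$

*Proof.* First let all the times equal $s$. Fix $w$ and condition on the past. Then $N\xi_s$ is a sum of $N$ independent centered signed measures of norm at most $2$.

Expand the $r$-th moment of $\xi_s^{\otimes k}F$ for even $r$. Terms in which some walker index occurs exactly once vanish. The remaining index tuples take at most $kr/2$ distinct values, so there are at most $(eNkr/2)^{kr/2}$ of them. Hence
$$\|\xi_s^{\otimes k}F\|_{L^r}\le(2ekr/N)^{k/2}\|F\|_\infty .$$
By Markov's inequality, this bound is exceeded by a factor $e$ with probability at most $e^{-r}$. The parameter set has a net of mesh $N^{-k}/(1+\mathrm{Lip}\,F)$ whose cardinality has logarithm $\preceq1$. A union bound with a suitable $r\preceq1$ proves this case, with failure probability any prescribed power of $1/(NT)$.

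In general, first integrate the $k'$ variables belonging to the earliest time, treating the others as parameters. By the first case, $N^{k'/2}$ times the resulting function is tame outside the exceptional event. This function is determined before the next time occurs, so the argument can be repeated conditionally. Finish with a union bound over the tuples of times. ∎

Write $\tilde Q_{s,t}=\tilde Q_{\mu_s}\cdots\tilde Q_{\mu_{t-1}}$. Set $\nu_t=\nu\tilde Q_{0,t}$ for $t<t_0$, and $\nu_t=\pi$ for $t\ge t_0$. In both cases $\nu_t\le M\pi$.

**Proposition 1.** *Let $k\le15$ and let $F$ be tame. With probability at least $1-N^{-10}$, we have $\sigma>T$ and, for all $t\le T$,*
$$\sup_w|(\mu_t-\nu_t)^{\otimes k}F(\cdot\,;w)|\preceq N^{-k/2}. \tag{2}$$

*Proof.* **Step 1: the bound up to time $\sigma$.** A walker's helper pair is uniform over all but a fraction at most $3/N$ of the ordered pairs. Therefore
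$$\|\mu_{t+1}-\mu_t\tilde Q_{\mu_t}-\xi_{t+1}\|_1\le6/N .$$
For $t\le\sigma\wedge T$, iteration gives
$$\mu_t-\nu_t=\sum_{u=(t-\tau+1)_+}^t\xi_u\tilde Q_{u,t}+R_t,\qquad\|R_t\|_1\preceq1/N. \tag{3}$$
Indeed, for $t<\tau$ we iterate from time $0$. Lemma 2, (1) and $\nu(\varphi<e^{-H})\le Mne^{-H}$ give
$$\|\nu\tilde Q_{0,t}-\pi\|_1\le\sqrt M e^{-ct/n^2}+1/N. \tag{4}$$
For $t\ge\tau$ we iterate from time $t-\tau$. Lemma 3 and (1) give $\|\mu_{t-\tau}\tilde Q_{t-\tau,t}-\pi\|_1\le2e^{-H}$. These statements hold for each realization of the ensembles, so no independence is needed.

Expand the $k$-th tensor power of (3). Each $\tilde Q_{u,t}$ is a mixture of products $\tilde P_{v_1}\cdots\tilde P_{v_\tau}$, padded with $\tilde P_0=I$. Treat the directions $v_i$, and the variables integrated against $R_t$, as additional parameters. By Lemmas 5 and 6, a term with $k'$ noise factors is $\preceq N^{-k'/2}N^{-(k-k')}$. There are at most $(\tau+1)^k$ terms. So (2) holds for all $t\le\sigma\wedge T$, outside an event of probability $C(NT)^{-20}$.

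**Step 2: regularity and separation.** Apply Step 1 to all monomials of degree at most four. Off the exceptional events, Lemma 2 shows that $\mu_\sigma$ is regular if $\sigma\le T$.

After a good time, each walker is independently uniform on a chord of length at least $2e^{-H}$. A given pair then lands within distance $\rho$ with probability at most $\rho e^H$. At time $0$ the probability is at most $M\rho^n$. These bounds sum to less than $N^{-20}$ over all pairs and times.

**Step 3: distance to the boundary.** We use a drift argument in the manner of [16]. For integers $1\le j\le H$, choose a tame $\psi_j:K\to[0,1]$ that equals $1$ on $\{\varphi\le e^{2-j}\}$ and $0$ on $\{\varphi\ge e^{3-j}\}$. Let $\sigma'$ be the first $t\ge t_0$ such that
$$\|(\tilde Q_{\mu_t}-\tilde P)\tilde P^r\psi_j\|_\infty>t_1^{-4}\quad\text{for some }r<t_1,\ j\le H .$$
Write $\mu_t^{\otimes2}-\pi^{\otimes2}=(\mu_t-\pi)\otimes\mu_t+\pi\otimes(\mu_t-\pi)$. Apply Step 1 to $y\mapsto\tilde P_{y-z}\tilde P^r\psi_j(x)$, with parameter $(x,z)$. Off the exceptional events, it gives $\sigma'>\sigma\wedge T$.

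Put $\zeta=\sigma\wedge\sigma'$ and $\alpha=1/(6t_1)$. Fix a walker $X_t$ and let $W_t=\varphi(X_t)^{-\alpha}$. Suppose $s\ge t_0$, $\zeta>s$ and $\varphi(X_s)\le e^{-t_1}$. Choose $j$ with $e^{-j}\le\varphi(X_s)<e^{1-j}$. Telescoping over $t_1$ steps and using Lemma 4 and (1),
$$\mathbb P\big(\varphi(X_{s+t_1})\le e\varphi(X_s),\ \zeta>s+t_1\mid\mathcal F_s\big)\le\tilde P^{t_1}\psi_j(X_s)+t_1(t_1^{-4}+6/N)\le3t_1^{-3}.$$
Lemma 1 gives $\mathbb E[W_{s+t_1}^2\mid\mathcal F_s]\le eW_s^2$. By Cauchy–Schwarz,
$$\mathbb E[W_{s+t_1}\mathbf 1_{\zeta>s+t_1}\mid\mathcal F_s]\le(e^{-\alpha}+3t_1^{-3/2})W_s\le(1-\alpha/2)W_s .$$
If instead $\varphi(X_s)>e^{-t_1}$, the left side is at most $2$ by Lemma 1.

Lemma 1 also gives $\mathbb EW_s\le C\sqrt n\,e^{t_0}$ for $s\le t_0+t_1$. Iterating the drift inequality and allowing one more step, we get $\mathbb E[W_t\mathbf 1_{\zeta\ge t}]\le Ct_1e^{t_0}$ for all $t$. Hence
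$$\mathbb P(\varphi(X_t)<e^{-H},\ \zeta\ge t)\le Ct_1e^{t_0-\alpha H}\le(NT)^{-20}.$$

Sum this over walkers and times. Step 1 was used for at most $N$ functions, so all the exceptional events together have probability below $N^{-10}$. Outside them, none of the three conditions can fail at a time $\sigma\le T$. ∎

We can now state the mixing result.

**Theorem 1.** *Under the standing assumptions, on every convex body, Algorithm 1 satisfies*
$$\Big|\frac1N\sum_{i=1}^Nf(X_T^i)-\pi f\Big|\le\sqrt M\,e^{-cT/n^2}+\frac{CL^p}{\sqrt N}$$
*with probability at least $1-N^{-10}$.*

*Proof.* Apply Proposition 1 with $k=1$, together with (4) when $T<t_0$. On $\{\sigma>T\}$ the two versions of the algorithm agree. ∎

## 5 Bias of the Ensemble

We first describe the leading term. Let $Y_1,\dots,Y_4$ be independent and uniform in $K$. Given these points, draw independently
$$Y_1'\sim P_{Y_2-Y_3}(Y_1,\cdot),\qquad Y_2'\sim P_{Y_1-Y_4}(Y_2,\cdot).$$
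This is one step of two walkers that help each other. Each $Y_i'$ is uniform, so
$$\Gamma=\mathrm{Law}(Y_1',Y_2')-\pi\otimes\pi$$
has zero marginals. Let $Jg(x,y)=\int P_{y-z}g(x)\,\pi(dz)$, which describes a step of $x$ helped by $y$. Define
$$\beta_K=8\sum_{r,s\ge0}\Gamma\,(P^s\otimes P^s)\,J\,P^r. \tag{5}$$
In words, two walkers help each other and move apart for $s$ steps. Then one helps the other again, and $r$ more steps follow.

**Lemma 7.** *The series (5) converges absolutely, and $\|\beta_K\|_1\le Cn^8$. Restricting it to $r,s<\tau$ and adding tildes changes it by $\preceq N^{-10}$ in $\|\cdot\|_1$.*

*Proof.* Each term is the law of the final point of the experiment just described, minus $\pi$. Before the step $J$, both walkers are marginally uniform. By Lemma 1, the point produced by $J$ has $\mathbb E\varphi^{-1/2}\le C\sqrt n$.

If $\max(r,s)\ge\tau(j)$, apply Lemma 3 to the longer of the two stretches. It bounds the norm of the term by $Cne^{-j/2}$. There are $O(n^4(n+j)^4)$ pairs with $\max(r,s)<\tau(j+1)$. Summing over $j\ge n$, and bounding the first $O(n^8)$ terms by $2$, gives the norm bound. Summing over $j\ge H$ bounds the truncation error.

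For $r,s<\tau$, the experiment meets a point with $\varphi<\rho$, or a direction shorter than $\rho$, with probability at most $e^{-\tau}$. This follows from marginal uniformity before $J$, from Lemma 1 afterwards, and from the fresh uniform point in each direction. It bounds the effect of the tildes. ∎

For the Lipschitz version of the algorithm, define the correlation measures
$$G_k(t)=\mathbb E\bigotimes_{i=1}^k(\delta_{X^i_t}-\pi),\qquad G_0=1 .$$
Hierarchies for such measures are familiar in kinetic theory [17], where the general estimate is of order $N^{-k/2}$. Here the invariance of $\pi$ under every $\tilde P_v$ gives more.

**Lemma 8.** *For $1\le k\le5$ and tame $F$, the difference $G_k(t+1)F-G_k(t)\tilde P^{\otimes k}F$ is a sum of boundedly many terms $O(N^{-d})\,G_j(t)F'$, where $F'$ is tame and*
$$d\ge0,\qquad 0\le j\le3k,\qquad d+j\ge k,\qquad(d,j)\ne(0,k).$$
*For $k=2$, the terms with $j=0$ sum to $4N^{-2}\tilde\Gamma F+O(N^{-3}\|F\|_\infty)$. For $k=1$, there is a tame $F'$ with*
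$$G_1(t+1)F=G_1(t)\tilde PF+2G_2(t)\tilde JF+G_3(t)F'. \tag{6}$$

*Proof.* Centering $F$ under $\pi$ in each variable changes none of these identities. So assume that $F$ is centered. Then $G_k(t+1)F=\mathbb EF(X^1_{t+1},\dots,X^k_{t+1})$.

Condition on the helpers of walkers $1,\dots,k$, which are chosen independently of the positions. Let $V$ consist of these walkers and their helpers, and put $d=3k-|V|$. Up to relabeling the outside helpers there are boundedly many patterns. Each has probability $O(N^{-d})$, and the one with $d=0$ has probability $1-O(1/N)$.

Given the pattern, the conditional expectation of $F$ is a tame function of $(X_t^i)_{i\in V}$. By exchangeability, these positions have law
$$\sum_{A\subseteq V}G_{|A|}(t)\otimes\pi^{V\setminus A},$$
where $G_{|A|}(t)$ acts on the coordinates in $A$.

Suppose that some $i\le k$ is outside $A$ and helps none of the walkers $1,\dots,k$. Its position enters only as the starting point of its own kernel, and is integrated against $\pi$. That kernel preserves $\pi$ and $F$ is centered, so the term vanishes.

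In a surviving term, every $i\le k$ outside $A$ therefore occupies one of the $2k$ helper slots. Each such walker reduces the possible number of outside helpers by one, so $d\ge k-|A|$. If $d=0$, then $A\supseteq\{1,\dots,k\}$, and equality gives the term $(1-O(1/N))G_k(t)\tilde P^{\otimes k}F$. This proves the first claim.

For $k=2$ and $A=\varnothing$, the two walkers must help each other. Their other helpers are then distinct with total probability $4N^{-2}+O(N^{-3})$, and equal with total probability $O(N^{-3})$.

For $k=1$ we always have $d=0$, because no walker helps itself. The four sets $A$ containing walker $1$ give (6). ∎

We now come to the main theorem.

**Theorem 2.** *Under the standing assumptions, on every convex body $K$ and for $T\ge CL^p$, Algorithm 1 satisfies*
$$\Big|\mathbb Ef(X_T^1)-\pi f-\frac{\beta_K(f)}{N^2}\Big|\le\frac{CL^p}{N^3},$$
*where $\beta_K$ is given by (5) and $\|\beta_K\|_1\le Cn^8$. Moreover,*
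$$\mathbb E\Big(\frac1N\sum_if(X_T^i)-\pi f\Big)^2=\frac{\mathrm{Var}_\pi f}N+O\Big(\frac{L^p}{N^2}\Big).$$

*Proof.* By Proposition 1 we may use the Lipschitz version, at a cost of $O(N^{-10})$. The hypothesis ensures $T\ge t_0+6\tau$.

**Step 1: an initial bound.** Put $\eta_i=\delta_{X_t^i}-\pi$. Then $G_k(t)$ is the expected average of $\eta_{i_1}\otimes\cdots\otimes\eta_{i_k}$ over distinct indices. By inclusion–exclusion, the sum over distinct indices is a linear combination, over partitions of $\{1,\dots,k\}$, of sums with one free index per block.

A partition with $m$ singletons and $m'$ larger blocks has $m+2m'\le k$. It contributes $N^{m+m'}(\mu_t-\pi)^{\otimes m}$, tensored with a measure of norm at most $2^k$. Apply (2), treating the variables in the larger blocks as parameters. The contribution is $\preceq N^{m/2+m'}\le N^{k/2}$. Dividing by the number of tuples, we obtain for tame $F$
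$$|G_k(t)F|\preceq N^{-k/2}\qquad(k\le15,\ t_0\le t\le T). \tag{7}$$

**Step 2: improving the bound.** Lemma 3, (1) and Proposition 1 give, for $k\ge1$ and $t\le T$,
$$|G_k(t)(\tilde P^\tau)^{\otimes k}F|=\Big|\mathbb E\bigotimes_{i\le k}(\delta_{X_t^i}\tilde P^\tau-\pi)F\Big|\preceq N^{-10}. \tag{8}$$
So when Lemma 8 is iterated over $\tau$ steps, the initial term is negligible and the other terms acquire only a factor $\tau\preceq1$. All functions that arise are tame by Lemma 5.

We claim that for $r=0,1,2,3$, for $0\le k\le15$, and for $t_0+r\tau\le t\le T$,
$$|G_k(t)F|\preceq N^{-e_r(k)},\qquad e_r(k)=\min\{k,\ (k+r)/2,\ 3\}.$$
The case $k=0$ is trivial, and (7) covers both $r=0$ and $k\ge6$. For $1\le k\le5$, every pair $(d,j)$ in Lemma 8 satisfies $d+e_r(j)\ge e_{r+1}(k)$. Indeed, either $d=0$ and $j\ge k+1$, or $d\ge1$ and $j\ge k-d$. The claim follows by induction on $r$.

Thus $|G_k(t)F|\preceq N^{-\min(k,3)}$ for $t\ge t_0+3\tau$. Iterating (6) then gives $|G_1(t)F|\preceq N^{-2}$ for $t\ge t_0+4\tau$.

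**Step 3: the leading term.** In Lemma 8 with $k=2$, every term with $j\ge1$ is now $\preceq N^{-3}$. Hence, for $t_0+5\tau\le t\le T$,
$$\Big|G_2(t)F-\frac4{N^2}\sum_{s<\tau}\tilde\Gamma(\tilde P^s\otimes\tilde P^s)F\Big|\preceq N^{-3}.$$
Insert this into (6), iterate over the last $\tau$ steps, and apply (8) and Lemma 7. This proves the first assertion.

With $\bar f=f-\pi f$, the mean squared error equals
$$N^{-1}\big(\mathrm{Var}_\pi f+G_1(T)\bar f^2\big)+(1-N^{-1})\,G_2(T)(f\otimes f).$$
The second assertion follows from Step 2. ∎

**Corollary 1.** *Let $\nu\le M\pi$, $L=n\log(NT)$ and $T\ge CL^p$. Then every convex set $A\subseteq K$ satisfies $|\mathbb P(X_T^1\in A)-\pi(A)|\le CL^p/N^2$.*

*Proof.* Sandwich $\mathbf 1_A$ between two $N^2$-Lipschitz functions with values in $[0,1]$ that differ only within distance $N^{-2}$ of $\partial A$. Convex subsets of $K$ have surface area at most $|\partial K|\le n|K|$, so this layer has $\pi$-measure at most $2n/N^2$. Apply Theorem 2 to both functions. ∎

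It remains to show that the leading term can be nonzero.

**Theorem 3.** *For the unit ball $B\subset\mathbb R^n$, we have $\beta_B(|x|^2)\to-1$ as $n\to\infty$. In particular, for every sufficiently large $n$, the order $N^{-2}$ is attained, and $\pi^{\otimes N}$ is not invariant for Algorithm 1 once $N$ is large.*

*Proof.* Let $f(x)=|x|^2$. For a unit vector $h$, the chord through $x$ has midpoint $x-\langle x,h\rangle h$ and squared half-length $1-|x|^2+\langle x,h\rangle^2$. Therefore
$$P_hf=\tfrac13+\tfrac23\big(|x|^2-\langle x,h\rangle^2\big).$$
Under $P$ the direction is uniform on the sphere, so $\sum_rP^r(f-\pi f)=\frac{3n}{n+2}(f-\pi f)$. The same description of the chord, with the fourth moments of the sphere, shows that $S(x)=xx^\top-|x|^2I/n$ satisfies
$$PS=\lambda S,\qquad\lambda=1-\frac2n+\frac8{3n(n+2)} .$$

Let $\Phi(y)=\int hh^\top\pi(dz)-I/n$, where $h=(y-z)/|y-z|$. Up to a function of $x$ alone, $Jf(x,y)=-\frac23\langle S(x),\Phi(y)\rangle_F$. Since $\Gamma$ has zero marginals and $\pi S=0$, formula (5) becomes
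$$\beta_B(f)=-\frac{16n}{n+2}\sum_{s\ge0}\lambda^s\,\mathbb E\langle S(Y_1'),P^s\Phi(Y_2')\rangle_F. \tag{9}$$

**The correlation after one step.** Let $h_1,h_2$ be the unit directions of $Y_2-Y_3$ and $Y_1-Y_4$. Write $Y_i'=Y_i+a_ih_i$ with $a_i=\omega_i-\langle Y_i,h_i\rangle$. Given $Y_1,\dots,Y_4$, the $\omega_i$ are independent and centered, and $\mathbb E\omega_i^2=1/(n+2)$. In every fixed $L^q$, the variables $\omega_i$, $\langle Y_i,h_i\rangle$ and $\langle Y_1,Y_2\rangle$ are $O(n^{-1/2})$. So is
$$\langle Y_1',Y_2'\rangle=\langle Y_1,Y_2\rangle+a_1\langle h_1,Y_2'\rangle+a_2\langle Y_1,h_2\rangle .$$
The last two inner products are bounded and tend to $1/\sqrt2$ in probability. Also $|Y_2-Y_3|$ and $|Y_1-Y_4|$ tend to $\sqrt2$. Hence, up to $o(n^{-1/2})$ in $L^2$,
$$\langle Y_1',Y_2'\rangle=\tfrac12\langle Y_1,Y_3\rangle+\tfrac12\langle Y_2,Y_4\rangle+\frac{\omega_1+\omega_2}{\sqrt2}.$$
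Its second moment is $(3/2+o(1))/n$. Since $\langle S(x),S(y)\rangle_F=\langle x,y\rangle^2-|x|^2|y|^2/n$, we get
$$\mathbb E\langle S(Y_1'),S(Y_2')\rangle_F=\frac{1+o(1)}{2n},\qquad\big\|\langle S(Y_1'),S(Y_2'/|Y_2'|)\rangle_F\big\|_{L^2}=O(1/n). \tag{10}$$
The second estimate also uses $\mathbb P(|Y_2'|<1/2)=2^{-n}$.

**Summing the series.** A traceless, orthogonally equivariant matrix function of $y$ is a scalar function times $S(y/|y|)$. For independent uniform $y,z$, we have $|y|\to1$ and $\langle h,y/|y|\rangle^2\to1/2$ in probability. Thus $\Phi=\frac12S+E$, where the Frobenius norm of $E$ is $o(1)$ in $L^2(\pi)$.

The kernel $P$ is an equivariant contraction, and $\|S(y/|y|)\|_F^2=1-1/n$. So $P^sE(y)=\varepsilon_s(y)S(y/|y|)$, with $\|\varepsilon_s\|_{L^2(\pi)}=o(1)$ uniformly in $s$. By (10) and Cauchy–Schwarz, $E$ contributes $o(1/n)\sum_s\lambda^s=o(1)$ to (9).

The remaining contribution is
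$$-\frac{16n}{n+2}\cdot\frac12\cdot\frac1{1-\lambda^2}\cdot\frac{1+o(1)}{2n}=-1+o(1).$$
The last assertion of the theorem follows from Theorem 2 with $\nu=\pi$ and $T=N$. ∎
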